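\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}[1]{\mathbb{I}[#1]}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\TV}{\mathrm{TV}}

\title{Efficient Covariate Adjustment for Time-to-Event Outcomes\\ over the Entire Follow-up of Stratified Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-adaptive covariate adjustment for survival outcomes is usually justified only at times when the probability of remaining uncensored is bounded away from zero. With staggered entry, this excludes the end of the trial. The Kaplan--Meier estimator needs only a weighted second moment. We show that this same moment suffices for fully efficient covariate adjustment under stratified randomization and minimization. Our estimator orders patients by learned risk groups and imputes each missing event time by the next uncensored record in that order. It gives a proper survival curve, allows discrete or continuous time, and satisfies a functional central limit theorem on the entire follow-up. Its finite-sample error bound holds for every learner. Once the risk groups are refined, it attains the semiparametric efficiency bound even if the learner is misspecified or does not converge. When some patients outlive the trial, the moment condition is also necessary for uniform root-$n$ estimation.
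\end{abstract}

{\small\textit{Keywords:} Covariate Adjustment, Time-to-event, Stratified Randomization, Positivity, Imputation, Semiparametric Efficiency}

\section{Introduction}

A trial with a time-to-event endpoint can use baseline covariates twice: to stratify the randomization, and to adjust the analysis. Under simple randomization, efficient adjustment builds on the influence function of \citet{RR92}; see \citet{Diaz19}, \citet{Williams22} and \citet{Westling24}. Under covariate-adaptive randomization, \citet{Bugni18}, \citet{Rafi23} and \citet{Bannick25} treat uncensored outcomes, and \citet{Wang23} treat the Kaplan--Meier (KM) estimator.

\citet{Kim26} bring these lines together. Their Theorem 1 states that a targeted minimum loss-based estimator (TMLE) of a survival probability is asymptotically normal under stratified randomization. It concerns one point of a finite time grid. It assumes strong balance, a hazard learner with a limit, and further regularity conditions, and its variance $V_{t,a}$ generally exceeds the efficiency bound when that limit is wrong.

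Several recent papers are close to theirs. \citet{ChenLi26} study survival estimators, including machine learning estimators, under rerandomization. \citet{Lou26} obtain a monotone curve that improves on KM and has the same limit under all common designs, by balancing a fixed low-dimensional covariate vector. \citet{ZhaiHu26} prove functional limits for restricted mean survival time (RMST) processes, standardized over the strata, under designs that include minimization.

These results work on an interval on which the probability $\Pi(t)$ of remaining uncensored is bounded away from zero; see, for example, condition (C) of \citet{Lou26} and Assumption 6 of \citet{ZhaiHu26}. The unadjusted theory goes further. KM converges on the whole line if $\int dF/\Pi<\infty$, where $F$ is the event time distribution \citep{Gill83,Ying89}. The KM integral of a function $f$ is asymptotically normal if $\int f^2dF/\Pi<\infty$ \citep[improving on][]{Stute95}, as shown by \citet{Akritas00}. RMST can thus often be estimated up to the last follow-up time \citep{Tian20}. We know of no covariate-adjusted estimator shown to be efficient in this generality, even under simple randomization. The difficulty is that augmentation multiplies the learner's error by unbounded weights, while post-stratification becomes biased when its cells run out of patients.

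\medskip
\noindent\textbf{Contributions and Organization:}

We improve Theorem 1 of \citet{Kim26} by means of a different estimator. Theorem~\ref{thm:main} gives efficient, simultaneous inference on the entire follow-up under the KM moment condition. It needs neither discrete time, strong balance, positivity of censoring, nor a correct learner. Proposition~\ref{prop:compare} quantifies the gain over $V_{t,a}$. Theorem~\ref{thm:finite} is a finite-sample bound valid for every learner, and Theorem~\ref{thm:sharp} shows that the moment condition cannot be weakened.

The estimator descends from the redistribution algorithm of \citet{Efron67} and its covariate versions \citep{Malani95,MurrayTsiatis96,Hsu06}. The new ingredient is an invariance property of records, which controls bias and variance for every ordering of the patients.

Section~\ref{sec:methods} gives the method and results, Section~\ref{sec:examples} gives analytic examples, and Section~\ref{sec:discussion} discusses limitations. Proofs are in Appendix~\ref{app}.

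\section{Methods}\label{sec:methods}

\textbf{Setup:} Let $Z_i=(X_i,Y_i(0),Y_i(1),C_i(0),C_i(1))$, $i\le n$, be i.i.d. The event times lie in $(0,\infty)$ and the censoring times in $[0,\infty]$. Their distributions are arbitrary, and ties are allowed. The covariate $X$ lies in a standard Borel space. The stratum $W$ is a function of $X$ with finitely many values, each of positive probability. We observe $O_i=(X_i,A_i,U_i,\delta_i)$, where $U_i=\min(Y_i,C_i)$ and $\delta_i=\I{Y_i\le C_i}$. We make the following \textbf{Identification Assumptions.}
\begin{enumerate}[label=\textbf{(Id\arabic*)},leftmargin=*]
\item \textbf{Consistency.} $Y_i=Y_i(A_i)$ and $C_i=C_i(A_i)$.
\item \textbf{Covariate-adaptive randomization.} $(A_1,\dots,A_n)$ is generated from $(W_1,\dots,W_n)$ and independent randomness.
\item \textbf{Limiting allocation.} The fraction of stratum $w$ assigned to arm $a$ converges in probability to $p_a(w)\in(0,1)$.
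\item \textbf{Random censoring within strata.} $C(a)\perp(Y(a),X)\mid W$ for each $a$.
\end{enumerate}

Write $S(t,a)=\pr[Y(a)>t]$ and $\Pi_a(t\mid w)=\pr[C(a)\ge t\mid W=w]$. For a measurable function $f$ on $(0,\infty)$, put $f(\infty)=0$ and $f_t=f\,\mathbb I_{(0,t]}$. With the convention $0/0=0$, define
\[
\theta_a(f)=\E f(Y(a)),\qquad \|f\|_a^2=\E\frac{f(Y(a))^2}{\Pi_a(Y(a)\mid W)}.
\]
Thus $S(t,a)=1-\theta_a(\mathbb I_{(0,t]})$. A further subscript $w$ means that we condition on $W=w$.

The influence function involves three more quantities. Let $\G$ be a $\sigma$-field with $\sigma(W)\subseteq\G\subseteq\sigma(X)$, representing the covariate information that is used.
\begin{enumerate}[itemsep=0pt]
\item Outcome regressions: $Q(u)=\E[f(Y(a))\mid Y(a)>u,\G]$ and $\mu=Q(0)$. We compute them from a regular conditional law, with $Q(u)=0$ if $\pr[Y(a)>u\mid\G]=0$.
\item Censoring measure: $\nu$ is defined by $\nu[0,t)=1/\Pi_a(t\mid W)$ for $t>0$. Let $\nu_0=\nu-\dd_0$, where $\dd_y$ is the unit mass at $y$.
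\item Weighted residual: $D=\int_{[0,U)}\{\delta f(U)+(1-\delta)Q(U)-Q(u)\}\,\nu(du)$.
\end{enumerate}
The augmented influence function of \citet{RR92} can then be written as
\begin{equation}\label{eq:IF}
\phi_a^{\G}(f)=\frac{\I{A=a}}{p_a(W)}D+\mu-\theta_a(f).
\end{equation}
Its moments are always computed with $\pr[A=a\mid Z]=p_a(W)$.

\subsection{Survival Function}

\begin{tcolorbox}[breakable,title=Record imputation procedure for the survival curve]
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Within each stratum and arm, split the patients evenly at random into a fixed number $J$ of folds. A \emph{block} consists of the patients of both arms in one fold and one stratum.
\item For each fold $j$, use the data outside it to learn a map $\hat c_j$ from covariates to $\{1,\dots,K_n\}$. Its level sets are the \emph{cells}. For example, group patients by their predicted survival in the two arms.
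\item Arrange each block on a circle: first cell 1, then cell 2, and so on, in uniformly random order within each cell. To estimate arm $a$, give the patients of the other arm the values $(U,\delta)=(0,0)$.
\item For each patient $i$, walk once around the circle, starting with $i$. Let $Y_i^*$ be the first uncensored time that is strictly larger than all times passed before it. If there is none, let $Y_i^*=\infty$.
\item With $\E^*$ denoting the average over the random orders, set
\[
\hat S(t,a)=\E^*\frac1n\sum_{i=1}^n\I{Y_i^*>t},\qquad \hat\theta_a(f)=\E^*\frac1n\sum_{i=1}^nf(Y_i^*).
\]
\item Give the patients independent fair signs. Repeat steps 3--5 on each half, with the same folds and cells, to get $\hat\theta_a^+$ and $\hat\theta_a^-$. Put $\mathbb Z^*(t)=\sqrt n\{\hat\theta_a^+(f_t)-\hat\theta_a^-(f_t)\}/2$.
\item Report $\hat\theta_a(f_t)\pm q/\sqrt n$. Here $q$ is the $1-\alpha$ quantile, over the signs, of $|\mathbb Z^*(t)|$ for an interval or of $\sup_t|\mathbb Z^*(t)|$ for a band.
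\end{enumerate}
\end{tcolorbox}

The folds follow \citet{Rafi23}, and step 6 is half-sampling \citep{McCarthy69}. Using the same cells for both arms parallels the joint calibration of \citet{Bannick25}.

The curve $\hat S$ is nonincreasing with values in $[0,1]$. With one fold and one cell it is the stratum-standardized KM estimator. Indeed, a walk that does not stop at a time before $t$ stops at $t$ exactly when the first patient it meets with $U\ge t$ has an event at $t$, and that patient is uniform on the risk set.

We make two assumptions on the cells.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item \textbf{Number of cells.} $K_n=o(n)$.
\item \textbf{Limiting information.} Let $\hat\G_j=\sigma(W,\hat c_j(X))$, with $\hat c_j$ held fixed. There is a fixed $\G$ such that, for all $j$ and all bounded measurable $b$,
\[
\big\|\E[b(X)\mid\hat\G_j]-\E[b(X)\mid\G]\big\|_2=o_P(1).
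\]
\end{enumerate}
The analyst can always enforce (A2). Call the cells \emph{refined} if they subdivide the $n$th member of a fixed increasing sequence of finite partitions that generates $\sigma(X)$. Intersecting any learned cells with a sufficiently slowly growing grid achieves this while preserving (A1).

\begin{theorem}[Efficient Inference over the Entire Follow-up]\label{thm:main}
Assume (Id1)--(Id4) and (A1)--(A2). If $\|f\|_a<\infty$, then
\begin{equation}\label{eq:main}
\sup_{0\le t\le\infty}\Big|\sqrt n\{\hat\theta_a(f_t)-\theta_a(f_t)\}-\frac1{\sqrt n}\sum_{i=1}^n\phi_a^\G(f_t)(O_i)\Big|=o_P(1).
\end{equation}
The following hold jointly for any finite collection of such pairs $(a,f)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The processes $\sqrt n\{\hat\theta_a(f_t)-\theta_a(f_t)\}$ converge weakly in $\ell^\infty[0,\infty]$ to tight centered Gaussian processes with covariance $\E[\phi_a^\G(f_t)\phi_{a'}^\G(f'_{t'})]$.
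\item Given the data, $\mathbb Z^*$ converges weakly in probability to the same limit.
\item If the cells are refined, then (A2) holds with $\G=\sigma(X)$ for every learner, and the covariance in (i) is the semiparametric efficiency bound.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:main}. The limit depends on the design only through $p_a(w)$, so no variance correction for the design is needed. Assumption (A2) also covers a fixed number of risk groups that converge to a possibly misspecified limit; $\G$ is then generated by $W$ and the limiting groups.

In the setting of \citet{Kim26}, whose influence function requires $\Pi_a(t)>0$, the moment condition holds automatically for $f=\mathbb I_{(0,t]}$. Their variance is
\[
V_{t,a}=\E\tilde\phi^2-\frac{1-p_a}{p_a}\V\big(\E[\tilde D\mid W]\big),
\]
where a tilde means that $Q$ is computed from the limit $\tilde h$ of their hazard estimator.

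\begin{proposition}[Variance Reduction]\label{prop:compare}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Enlarging $\G$ decreases the covariance in Theorem~\ref{thm:main} in the positive semidefinite order. In particular, no linear contrast across arms and times has larger asymptotic variance than under stratum-standardized KM.
\item In the setting of \citet{Kim26}, let $f=\mathbb I_{(0,t]}$. If $\tilde h$ is $\G$-measurable, as is always the case with refined cells, then
\begin{equation}\label{eq:gain}
V_{t,a}-\E\phi_a^\G(f)^2\ge\frac{1-p_a}{p_a}\E\,\V(\tilde\mu-\mu\mid W)+\frac1{p_a}\int\E\big[\{\tilde Q(u)-Q(u)\}^2\I{Y(a)>u}\big]\nu_0(du).
\end{equation}
\end{enumerate}
\end{proposition}

The next result is what makes positivity unnecessary. Let $\Ds$ denote the strata, assignments and folds. Let block $b$ lie in stratum $w_b$ and contain $m_b$ patients, of whom $r_b$ are in arm $a$.

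\begin{theorem}[Finite-Sample Bound for Every Learner]\label{thm:finite}
Assume (Id1), (Id2) and (Id4). There is a universal constant $c$ such that, for any learner and any number of cells, whenever all $r_b\ge1$ and $\|f\|_a<\infty$,
\[
\E\Big[\sup_t\Big|\hat\theta_a(f_t)-\sum_b\frac{m_b}{n}\theta_{a,w_b}(f_t)\Big|^2\,\Big|\,\Ds\Big]^{1/2}\le c\sum_b\frac{m_b}{n}\frac{\|f\|_{a,w_b}}{\sqrt{r_b}}.
\]
The bound also holds for a single draw of the random orders.
\end{theorem}

The bound does not involve the dimension of $X$ or the accuracy of the learner. It also shows that replacing $\E^*$ by the mean of $M$ independent draws changes $\hat\theta_a(f)$ by only $O_P((nM)^{-1/2})$.

\subsection{Functionals of the Survival Curve}

The same two curves serve all estimands, with no separate targeting step.

\begin{corollary}\label{cor}
Assume (Id1)--(Id4) and (A1)--(A2). Let $\tau\le\infty$ be a horizon, possibly the end of follow-up.
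\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\|\mathbb I_{(0,\tau]}\|_a<\infty$ for both arms, then $\sqrt n(\hat S-S)$ has a Gaussian limit in $\ell^\infty[0,\tau]^2$. The plug-in estimator of any real Hadamard differentiable functional is asymptotically normal.
\item Suppose that $\tau<\infty$, that $Y(a)$ has a bounded density, and that $\Pi_a(t\mid w)\ge c(\tau-t)^\beta$ on $[0,\tau]$ for some $c>0$ and $0<\beta<3$. Then the RMST process $\sqrt n\int_0^t\{\hat S(u,a)-S(u,a)\}du$ has a Gaussian limit in $\ell^\infty[0,\tau]$.
\item If $f(y)=y$ has $\|f\|_a<\infty$, then $\hat\theta_a(f)$ is an asymptotically normal estimator of the mean survival time.
\end{enumerate}
\end{corollary}

One might hope that good covariates would permit a weaker moment condition. If $Y(a)$ is a function of $X$ and $\G=\sigma(X)$, then $D=0$, and \eqref{eq:IF} has variance $\V f(Y(a))$ however heavy the censoring. The next theorem shows that this hope fails. Unattainable information bounds of this kind go back to \citet{RitovBickel90}.

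Consider one stratum. Fix a distribution $F$ and a censoring function $\Pi$ with $s_0=F\{\Pi=0\}>0$, so that some patients outlive the follow-up. Fix a nonzero $f\in L^2(F)$ that vanishes on $\{\Pi=0\}$, and put
\[
\omega_n=\sup\Big\{\int fb\,dF:\ |b|\le1,\ \int b^2\Pi\,dF\le1/n\Big\}.
\]
Let $\mathcal P$ contain the laws satisfying (Id4) in which $X$ is uniform on $[0,1]$, $\Pi_a=\Pi$, and $Y(a)$ has a density between $1/2$ and $2$ with respect to $F$. Let $\mathcal P_0\subset\mathcal P$ contain those in which $Y(a)$ is a function of $X$.

\begin{theorem}[Necessity and Optimal Rate]\label{thm:sharp}
Assume (Id1)--(Id3). For any cells, $\hat\theta_a(f)-\theta_a(f)=O_P(\omega_n)$ uniformly over $\mathcal P$. Every estimator $\check\theta$ satisfies
\[
\sup_{P\in\mathcal P_0}\pr\big[|\check\theta-\theta_a(f)|\ge s_0\omega_n/16\big]\ge1/3 .
\]
Moreover $n\omega_n^2\to\int f^2dF/\Pi$. Hence uniform root-$n$ estimation, over $\mathcal P$ or over $\mathcal P_0$, is possible if and only if this integral is finite.
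\end{theorem}

\section{Examples}\label{sec:examples}

\subsection*{Augmentation}
Let $\Pi(t)=(1-t)^2$ on $[0,1]$, and let the event hazard be $h(t)=(1-t)^2$ there. Then $f=\mathbb I_{(0,1]}$ has $\|f\|_a\le1$. Let $X$ be an independent fair coin, and use the working hazard $h+\varepsilon X$. When $X=1$, $\tilde Q(u)-Q(u)$ is of order $1-u$, while $\nu_0(du)=2(1-u)^{-3}du$. The integral in \eqref{eq:gain} is therefore infinite for every $\varepsilon>0$. Theorem~\ref{thm:main} applies to cells built from this same working model.

\subsection*{Post-stratification}
Let $Y$ and $C$ be exponential with rates $1$ and $\lambda<1$, independent of $X$. Corollary~\ref{cor}(a) applies with $\tau=\infty$. Here $\delta$ is independent of $U$ and has mean $q=1/(1+\lambda)$. The KM curve of $r$ patients therefore ends at mean height $\prod_{i\le r}(1-q/i)\asymp r^{-q}$. Averaging separate KM curves over $n^\kappa$ cells of equal size gives a bias of larger order than $n^{-1/2}$ whenever $\lambda>1-2\kappa$. Thus it matters that walks continue into the next cell.

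\subsection*{Uniform Accrual}
Let $\Pi(t)=(1-t/\tau)_+$ and $\pr[Y>\tau]>0$, and let the event density be bounded above and away from zero on $[0,\tau]$. RMST is estimated efficiently up to $\tau$. For $S(\tau,a)$ itself the moment condition fails, and the estimator attains the optimal rate $\omega_n\asymp(\log n/n)^{1/2}$. For the upper bound on $\omega_n$, split the integral at $\Pi=n^{-1/2}$. For the lower bound, take $b=\min\{1,c(n\log n)^{-1/2}/\Pi\}$ with $c$ small.

\subsection*{Too Many Cells}
Assumption (A1) cannot be relaxed to $K_n=O(n)$. Take no censoring, $X$ uniform and independent of $Y$, and $\lceil cn\rceil$ equal intervals as cells. A positive fraction of arm-$a$ patients are alone in their cell and follow a cell holding a single arm-$a$ patient. They have weight $1$ in $n\hat\theta_a(f)$, whereas \eqref{eq:main} gives them weight $1/p_a$. All weights are independent of the outcomes, so \eqref{eq:main} fails when $f(Y)$ is not constant.

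\section{Discussion}\label{sec:discussion}

Efficient covariate adjustment can reach every time point and every integral covered by the classical KM moment condition, using one proper curve per arm and an arbitrary learner.

There are limitations. Assumption (Id4) is weaker than the censoring assumption of \citet{Kim26}, but it requires independence from $X$ within strata, which \citet{Lou26} and \citet{ZhaiHu26} do not. The number of strata is fixed. Efficiency holds at each fixed distribution, and the sample size needed to approach it depends on how predictive the cells are. Theorem~\ref{thm:finite} holds up to a constant and does not assert finite-sample dominance over KM. Necessity is proved only when some patients outlive the follow-up. Finally, we report no simulations or data analysis.

\appendix
\begin{center}\textbf{\large Supplementary Materials}\end{center}

\section{Proofs}\label{app}

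\subsection{Helper Quantities and Lemmas}

We fix an arm and a stratum and drop them from the notation. Thus $Y\sim F$ and $C\perp(X,Y)$. Write $\|f\|_\Pi^2=\int f^2dF/\Pi$. When this is finite, we may take $f=0$ on $\{\Pi=0\}$. With $g(u)=\pr[C>u]$, the measure $\nu$ lives on $\{g>0\}$, where
\begin{equation}\label{eq:nu}
\nu[0,u]=\frac1{g(u)},\qquad \nu_0(du)=\frac{\pr[C\in du]}{g(u)\Pi(u)}\ge\frac{\pr[C\in du]}{\Pi(u)^2}.
\end{equation}
For a finite signed measure $\lambda$ on $(0,\infty)$, let $\|\lambda\|_\infty=\sup_t|\lambda(0,t]|$, and let $\|\lambda\|_\TV$ be its total variation. The constant $c$ may change from line to line.

\subsubsection*{Influence Function}

Put $\zeta=\mu+D$. For $k\in L^2(\nu_0)$, extended by zero to $\{g=0\}$, put
\[
\Cs(k)=\frac{k(C)}{\Pi(C)}-\int_{[0,C)}k\,d\nu_0 .
\]

\begin{lemma}\label{lem:IF}
For nonrandom $k$, $\E\Cs(k)=0$ and $\E\Cs(k)^2=\int k^2d\nu_0$. If $\|f\|_\Pi<\infty$, then for every $\G$,
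\begin{equation}\label{eq:zeta}
\zeta=f(Y)+\Cs(k),\qquad k(u)=\{Q(u)-f(Y)\}\I{u<Y}.
\end{equation}
Further, $\zeta=\zeta^+-\zeta^-$, where each of $\mu,\zeta^+,\zeta^-$ is the integral of $f$ against a random positive measure and has $L^2$ norm at most $3\|f\|_\Pi$.
\end{lemma}

\begin{proof}
If $g(u)>0$, then $\Cs(\mathbb I_{[0,u]})=1-\I{C>u}/g(u)$. These variables are centered, with covariance $\nu_0[0,u\wedge u']$. The indicators span a dense subspace of $L^2(\nu_0)$, and by \eqref{eq:nu} convergence in $L^2(\nu_0)$ implies convergence of $\Cs(k)$ in probability. This proves the first claim.

Set $\zeta^+=\{\delta f(U)+(1-\delta)Q(U)\}/\Pi(U)$ and $\zeta^-=\int_{[0,U)}Q\,d\nu_0$. Both $\zeta=\zeta^+-\zeta^-$ and \eqref{eq:zeta} follow from $\nu_0[0,U)=1/\Pi(U)-1$. Since $Q(u)$ is a conditional mean, both $\E k(u)^2$ and $\E[Q(u)^2\I{Y>u}]$ are at most $\E[f(Y)^2\I{Y>u}]$. The $\nu_0$-integral of the last expression is $\|f\|_\Pi^2-\E f(Y)^2$. Conditioning on $(X,Y)$ now gives $\E\zeta^2\le\|f\|_\Pi^2$, and \eqref{eq:nu} gives $\E(\zeta^+)^2\le2\|f\|_\Pi^2$. The remaining bounds follow from the triangle and Jensen inequalities.
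\end{proof}

\subsubsection*{A Deletion Inequality}

The next lemma is an Efron--Stein inequality that is uniform in time and allows a fixed arm size.

\begin{lemma}\label{lem:del}
Let $\xi_1,\dots,\xi_m$ be independent. For each $I\subseteq\{1,\dots,m\}$, let $R(I)$ be a finite signed measure determined by $I$ and $(\xi_i)_{i\in I}$. Let $p=r/m$ with $1\le r\le m$. Independently of the $\xi_i$, let $I^\bullet$ be a uniform subset of size $r$, and let $I^\circ$ contain each index independently with probability $p$. Put $\Delta_i=R(I^\circ)-R(I^\circ\setminus\{i\})$, and suppose that $\E\|\Delta_i\|_\TV^2<\infty$. Then, for a universal $c$,
\[
\E\|R(I^\bullet)-\E R(I^\circ)\|_\infty^2\le c\Big(\sum_i\E\|\Delta_i\|_\infty^2\Big)^{1/2}\Big(\sum_i\E\|\Delta_i\|_\TV^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Linear sums.} Let $\lambda_i$ be fixed signed measures, and let $\eta_i$ be independent with mean zero and variance one. We claim that
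\begin{equation}\label{eq:type}
\E\Big\|\sum_i\eta_i\lambda_i\Big\|_\infty^2\le c\Big(\sum_i\|\lambda_i\|_\infty^2\Big)^{1/2}\Big(\sum_i\|\lambda_i\|_\TV^2\Big)^{1/2}.
\end{equation}
Symmetrize with independent signs and condition on $\eta$. Put $s^2=\sum\eta_i^2\|\lambda_i\|_\infty^2$ and $v^2=\sum\eta_i^2\|\lambda_i\|_\TV^2$, so that $s\le v$. The vectors $(\eta_i\lambda_i(0,t])_i$ have Euclidean norm at most $s$. The squared distance between those at $t<t'$ is at most $\sum\eta_i^2\|\lambda_i\|_\TV|\lambda_i|(t,t']$, the increment of a monotone function with total increase $v^2$. Their covering number at radius $x$ is thus at most $1+v^2/x^2$. Dudley's entropy bound \citep[Corollary 2.2.5]{VW96} bounds the conditional $L^2$ norm of the supremum by
\[
c\int_0^{2s}\sqrt{\log(2+4v^2/x^2)}\,dx\le c\sqrt{sv}.
\]
Squaring and applying Cauchy--Schwarz in $\eta$ proves \eqref{eq:type}.

\emph{Independent inclusion.} We use Theorem 1.2 of \citet{IHV20}. For a map $\Phi$ from $\{-1,1\}^m$ to a normed space and uniform $\varepsilon$, it gives
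\[
\E\|\Phi(\varepsilon)-\E\Phi(\varepsilon)\|^2\le\frac{\pi^2}4\int\E\Big\|\sum_i\eta_i(x)\,\partial_i\Phi(\varepsilon)\Big\|^2\rho(dx).
\]
Here $\partial_i\Phi$ is half the change caused by flipping coordinate $i$, and $\rho$ is a probability measure. For each $x$, the $\eta_i(x)$ are i.i.d., standardized, and independent of $\varepsilon$.

Take two independent copies of $(\xi_i,\I{i\in I^\circ})_{i\le m}$. Let $\Phi(\varepsilon)$ be the value of $R$ when $\varepsilon_i$ selects the copy used in coordinate $i$. Then $\Phi(\varepsilon)$ and $\Phi(-\varepsilon)$ are independent copies of $R(I^\circ)$, so
\[
\E\|R(I^\circ)-\E R(I^\circ)\|_\infty^2\le4\,\E\|\Phi(\varepsilon)-\E_\varepsilon\Phi(\varepsilon)\|_\infty^2 .
\]
Each $\partial_i\Phi$ is half the difference of two measures distributed as $\Delta_i$. The quoted inequality, \eqref{eq:type} and Cauchy--Schwarz prove the lemma with $I^\circ$ in place of $I^\bullet$.

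\emph{Fixed size.} Let $I_s$ consist of the first $s$ indices of a uniform permutation, and let $N\sim\mathrm{Bin}(m,p)$ be independent. Take $I^\bullet=I_r$ and $I^\circ=I_N$. Then
\[
\|R(I_N)-R(I_r)\|_\infty^2\le|N-r|\sum_{N\wedge r\le s<N\vee r}\|R(I_{s+1})-R(I_s)\|_\infty^2 .
\]
Since $\E N=r$, the expected coefficient of the $s$th term is
\[
\E[(N-r)\I{N>s}]=mp(1-p)\pr[\mathrm{Bin}(m-1,p)=s],
\]
by de Moivre's identity. The right side therefore has expectation $(1-p)\sum_i\E\|\Delta_i\|_\infty^2$. As $\|\cdot\|_\infty\le\|\cdot\|_\TV$, this completes the proof.
\end{proof}

\subsubsection*{Walks on a Circle}

In the next three lemmas, the event times $y_1,\dots,y_m$ on the circle are \emph{arbitrary fixed numbers}, and the $C_i$ are i.i.d. Positions are read modulo $m$.

The \emph{level} of a walk is the largest time it has passed, initially $0$. Let $\N_i$ be the multiset of levels of the walks arriving at $i$, including the walk that starts there. Let $N_i(t)$ count its elements below $t$. Neither depends on $C_i$. An event at time $y$ removes all levels below $y$, and a censoring at time $u$ replaces each level $\ell$ by $\ell\vee u$. A new level $0$ is then added for the next position. This update preserves inclusion of multisets.

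Let $B_1,B_2,\dots$ be independent copies of $C$, and define
\[
\B=\{\ell_1,\ell_2,\dots\},\qquad \ell_k=\max(0,B_1,\dots,B_{k-1}).
\]
The number of levels of $\B$ below $t>0$ is geometric with mean $1/\Pi(t)$, so $\B$ has mean measure $\nu$. The following property is in the spirit of the theorem of \citet{Burke56} on queues.

\begin{lemma}[Invariance]\label{lem:inv}
For every $y$, the update by a patient with event time $y$ and an independent censoring time preserves the law of $\B$. Consequently, the levels at $i$ of the walks started at $s,\dots,i$ are contained in a copy of $\B$ that depends only on $C_s,\dots,C_{i-1}$ and auxiliary randomness.
\end{lemma}

\begin{proof}
If $C<y$, the update replaces the sequence $(B_1,B_2,\dots)$ by $(C,B_1,B_2,\dots)$. If $C\ge y$, it replaces it by $(B_\kappa,B_{\kappa+1},\dots)$, where $\kappa$ is the first index with $B_\kappa\ge y$. The new first entry has the law of $C$ given $C<y$ in the first case, and that of $C$ given $C\ge y$ in the second. In both cases it is followed by independent copies of $C$. The cases have probabilities $1-\Pi(y)$ and $\Pi(y)$, so the new sequence is again i.i.d.

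For the consequence, start at position $s$ with $\B$ in place of its subset $\{0\}$, and apply the updates.
\end{proof}

Let $M_j=\delta_jN_j(y_j)$ be the number of walks that stop at $j$. The upper bound below extends an inequality of \citet{Mauro85} for KM to every fixed order.

\begin{lemma}[Bias]\label{lem:bias}
We have $\E M_j\le1$ for all $j$, and $\sum_j\Pi(y_j)(1-\E M_j)\le1$.
\end{lemma}

\begin{proof}
If $\Pi(y_j)=0$, then $M_j=0$. Otherwise apply Lemma~\ref{lem:inv} with $s=j+1$. In the enlarged system, the mean number stopping at $j$ is exactly $\Pi(y_j)/\Pi(y_j)=1$. This gives the first claim.

The surplus comes from initial levels below $y_j$, whose mean number is $1/\Pi(y_j)$. Such a level can stop at $j$ only on the event $E_j$ that $\delta_j=1$ and $U_i<y_j$ for all $i\ne j$. This event is independent of the initial levels. Hence $1-\E M_j\le\pr[E_j]/\Pi(y_j)$, and the events $E_j$ are disjoint.
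\end{proof}

Let $T_f=\sum_if(Y_i^*)\dd_{Y_i^*}$. To \emph{delete} a patient is to set their censoring time to $0$; the walk starting there is kept. Let $\Delta_i$ be $T_f$ minus its value after deleting $i$.

\begin{lemma}[Stability]\label{lem:stab}
With $\sigma^2=\sum_jf(y_j)^2/\Pi(y_j)$, we have $\sum_i\E\|\Delta_i\|_\TV^2\le27\sigma^2$.
\end{lemma}

\begin{proof}
Let $\alpha_i(u)$ be the result of a walk through $i+1,\dots,i-1$ that starts at level $u$. Any walk leaving $i$ at level $u$ has this result, because positions it has already passed have times at most $u$. Deleting $i$ affects only the walks arriving at a level $\ell<U_i$, and it changes their result from $Y_i^*$ to $\alpha_i(\ell)$. With $\beta_i(u)=|f(\alpha_i(u))|\I{u<y_i}$, it follows that $\|\Delta_i\|_\TV\le\Gamma_i+\Gamma_i'$, where
\[
\Gamma_i=\sum_{\ell\in\N_i}\beta_i(\ell)\I{\ell<C_i},\qquad \Gamma_i'=\delta_iN_i(y_i)|f(y_i)|+N_i(C_i)\beta_i(C_i).
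\]
Almost surely, $\beta_i$ vanishes on $\{g=0\}$.

\emph{Step 1: decoupling.} We show that $\E\Gamma_i^2$ and $\E\Gamma_i'^2$ can only increase if $\N_i$ is replaced by a copy of $\B$ independent of $(\beta_i,C_i)$. Integrating out $C_i$ gives $\E\Gamma_i^2=\sum_{j\ne i}\E\sum_{\ell,\ell'\in\N_i}\Psi_j(\ell,\ell')$, where
\[
\Psi_j(u,u')=\beta_i(u)\beta_i(u')\,g(u\vee u')\,\I{\text{the walk defining }\alpha_i(u\vee u')\text{ stops at }j}.
\]
A lower walk stops no later than a higher one, so $\Psi_j$ depends only on $C_{i+1},\dots,C_j$. It vanishes unless $\delta_j=1$ and $u\vee u'<y_j$. When $\delta_j=1$, all levels of $\N_i$ below $y_j$ come from walks started at $j+1,\dots,i$. By Lemma~\ref{lem:inv}, these lie in a copy of $\B$ independent of $\Psi_j$. Summing over $j$ proves the claim for $\Gamma_i$.

The two terms of $\Gamma_i'$ have disjoint supports. Lemma~\ref{lem:inv} handles the first directly. For the second, condition on $C_i=u$ and split in the same way according to where the walk defining $\alpha_i(u)$ stops.

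\emph{Step 2: moments of $\B$.} A geometric variable with mean $1/\Pi$ has second moment at most $2/\Pi^2$. By \eqref{eq:nu},
\begin{equation}\label{eq:G1}
\E\Gamma_i'^2\le\frac{2f(y_i)^2}{\Pi(y_i)}+2\int\E\beta_i(u)^2\,\nu(du).
\end{equation}
For $\Gamma_i$, fix $\beta=\beta_i$ and let $\kappa=\#\{k:\ell_k<C\}$. Cauchy--Schwarz and $\sum_{k\le\kappa}k^{-1/2}\le2\sqrt\kappa$ give
\[
\Big(\sum_{k\le\kappa}\beta(\ell_k)\Big)^2\le2\sum_{k\le\kappa}\big\{k+\sqrt{k(\kappa-k)}\big\}\beta(\ell_k)^2 .
\]
Condition on $\ell_k=u$. The probability that $\kappa\ge k+s$ is at most $g(u)$. It is also at most $1/(s+1)$, since $C$ must exceed $s$ further independent copies of itself. Therefore
\[
\E\big[\sqrt{(\kappa-k)_+}\mid\ell_k=u\big]\le\int_0^\infty\min\{g(u),x^{-2}\}\,dx=2\sqrt{g(u)}.
\]
As $x+2\sqrt x\le1+2x$, the second moment is at most $2\,\E\sum_k\{1+2kg(\ell_k)\}\beta(\ell_k)^2$. Next,
\[
\sum_kk\,\pr[\ell_k\le u]=g(u)^{-2}=\nu[0,u]^2 .
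\]
The measure with this distribution function has $\nu$-density $\nu[0,u]+\nu[0,u)\le2/g(u)$. Hence
\begin{equation}\label{eq:G2}
\E\Gamma_i^2\le10\int\E\beta_i(u)^2\,\nu(du).
\end{equation}

\emph{Step 3: summing over positions.} Fix $u$ with $g(u)>0$, and let $\mathcal R=\{i:U_i>u\}$. Since $\alpha_i(u)$ does not depend on $C_i$,
\[
g(u)\sum_i\E\beta_i(u)^2=\E\sum_{i\in\mathcal R}f(\alpha_i(u))^2 .
\]
A walk at level $u$ ignores positions outside $\mathcal R$. So, when finite, $\alpha_i(u)$ is the value that the procedure on the smaller circle $\mathcal R$ imputes to the successor of $i$. Given $\mathcal R$, the censoring times on this circle are i.i.d. Lemma~\ref{lem:bias} thus bounds the right side by
\[
\E\sum_{j\in\mathcal R}f(y_j)^2=g(u)\sum_jf(y_j)^2\I{y_j>u}.
\]
Divide by $g(u)$ and integrate against $\nu$ to get $\sum_i\int\E\beta_i^2\,d\nu\le\sigma^2$. By \eqref{eq:G1} and \eqref{eq:G2}, the sum in the lemma is at most $(2+\sqrt{10})^2\sigma^2\le27\sigma^2$.
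\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

Fix a block, and condition on $\Ds$, on the data outside its fold, and on any randomness in the learner. By (Id2), its $m$ patients are then i.i.d.\ from their stratum, and the cell map is fixed. The procedure does not depend on patient labels. After a random relabeling, arm $a$ is therefore a uniform subset $I^\bullet$ of size $r=pm$, independent of the full data.

Condition further on the covariates, the event times and the order. If $I^\circ$ replaces $I^\bullet$, the \emph{effective censoring times} $C_i\I{i\in I^\circ}$ are i.i.d., with censoring function $p\Pi$ on $(0,\infty)$. Put $\sigma^2=\sum_jf(y_j)^2/\{p\Pi(y_j)\}$. Lemmas~\ref{lem:del} and \ref{lem:stab} give
\[
\E\|T_f(I^\bullet)-\E T_f(I^\circ)\|_\infty^2\le c\sigma^2 .
\]
Lemma~\ref{lem:bias} and Cauchy--Schwarz give
\[
\Big\|\E T_f(I^\circ)-\sum_jf(y_j)\dd_{y_j}\Big\|_\infty\le\sigma\Big\{\sum_jp\Pi(y_j)(1-\E M_j)^2\Big\}^{1/2}\le\sigma .
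\]
Now remove the further conditioning. Then $\E\sigma^2=m\|f\|_\Pi^2/p$. Write $fF$ for the measure $f\,dF$. Lemma~\ref{lem:del} with $p=1$ gives $\E\|\sum_jf(Y_j)\dd_{Y_j}-mfF\|_\infty^2\le cm\int f^2dF$. Together,
\begin{equation}\label{eq:block}
\E\|T_f-mfF\|_\infty^2\le cm\|f\|_\Pi^2/p .
\end{equation}
By Jensen's inequality, the same holds for $\bar T_f=\E^*T_f$. Summing over blocks with Minkowski's inequality proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

We condition on $\Ds$ and the training data as above. In each block, $m/n$ converges in probability to a positive constant and $p=r/m$ to $p_a(w)$. Define the signed measure $L_f^\G$ by
\[
L_f^\G(0,t]=\sum_{i\le m}\mu_i(f_t)+\frac1p\sum_{i\in I^\bullet}D_i(f_t),
\]
and decompose
\[
\bar T_f=\underbrace{L_f^\G}_{\text{Effective Term}}+\underbrace{\bar T_f-L_f^{\hat\G}}_{B_{n,1}}+\underbrace{L_f^{\hat\G}-L_f^\G}_{B_{n,2}} .
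\]
We show that $\|B_{n,1}\|_\infty$ and $\|B_{n,2}\|_\infty$ are $o_P(\sqrt m)$.

It suffices to do so for $f=\mathbb I_{(0,t_0]}$ with $\Pi(t_0)>0$. Indeed, these functions span a dense subspace for $\|\cdot\|_\Pi$, and both terms are linear in $f$. By Lemmas~\ref{lem:IF} and \ref{lem:del}, $L_f^\G$ satisfies \eqref{eq:block} for every $\G$. An approximation error $f-f'$ therefore contributes at most $c\sqrt{m/p}\,\|f-f'\|_\Pi$ in $L^2$ to either term.

Fix such a $t_0$. We may assume that $p\Pi(t_0)\ge\gamma$ for a constant $\gamma>0$. Constants below may depend on $\gamma$, but not on the cells or on the law of $(X,Y)$.

\subsubsection*{Remainder Term: $B_{n,1}$}

Condition on the cell labels. The pairs $\xi_i=(Y_i,C_i)$ are independent, and i.i.d.\ within cells. We apply Lemma~\ref{lem:del} to $R(I)=\bar T_f(I)-L_f^{\hat\G}(I)$, and from here on we work under $I^\circ$, with effective censoring times.

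The $D_i$ are centered given the labels, so Lemma~\ref{lem:bias} gives $\|\E R(I^\circ)\|_\infty\le1/\gamma$. Let $\Delta_i$ be the effect of deleting patient $i$ for a given order, and let $\Lambda_i$ be the measure with distribution function $\I{i\in I^\circ}D_i(f_t)/p$. The effect of the deletion on $R$ is $\E^*\Delta_i-\Lambda_i$.

We have $\|\Lambda_i\|_\TV\le c$. Also $\|\Delta_i\|_\TV\le2N_i(t_0)$, whose fourth moment is at most $c$ by Lemma~\ref{lem:inv}. We will find numbers $e(s)\to0$, depending only on $\gamma$, such that
\begin{equation}\label{eq:local}
\E\|\E^*\Delta_i-\Lambda_i\|_\infty^2\le e(s)\quad\text{whenever the cell of $i$ has at least $s$ patients.}
\end{equation}
At most $K_ns$ patients lie in smaller cells. Lemma~\ref{lem:del} then yields
\[
m^{-1}\E\|B_{n,1}\|_\infty^2\le c\{e(s)+K_ns/m\}^{1/2}+c/m .
\]
By (A1), this vanishes as $n\to\infty$ and then $s\to\infty$. It remains to prove \eqref{eq:local}.

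\medskip\noindent\textbf{The effect of a deletion is local.}
Consider a window of positions $-d,\dots,d$ within one cell, with patient $i$ at $0$. Call $l\in\{1,\dots,d\}$ a \emph{barrier} if $Y_l\ge\max(Y_0,\dots,Y_{l-1})$ and $C_l\ge t_0$. Define barriers on the left symmetrically. Let $\mathcal E$ be the event that there is a barrier on each side. After breaking ties at random, the record indicators on one side are independent with means $1/(l+1)$. Hence
\[
\pr[\mathcal E^c]\le\varepsilon_d:=2\prod_{l=1}^d\Big(1-\frac\gamma{l+1}\Big)\longrightarrow0 .
\]
A walk that passes the left barrier has level at least $Y_0\wedge t_0$, so it does not contribute to $\Delta_i$. A walk affected by the deletion either stops at $0$ or leaves $0$ at a level below $Y_0$. If it reaches the right barrier $l$, it does so at a level below $Y_l$. There it stops or is raised to at least $t_0$.

So, on $\mathcal E$, $\Delta_i$ is a function of the window alone. Let $H$ be this function times $\mathbb I_{\mathcal E}$. Then $\|H\|_\TV\le2(d+1)$.

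\medskip\noindent\textbf{Its conditional mean is the influence function.}
Extend the window to the right by infinitely many i.i.d.\ patients from the same cell, and start at $-d$ with an independent copy of $\B$. Let $\Delta^\infty$ be the effect of deleting patient $0$ in this system. Again $\Delta^\infty=H$ on $\mathcal E$, and $\E\|\Delta^\infty\|_\TV^4\le c$. By Lemma~\ref{lem:inv}, the levels arriving at $0$ have mean measure $\nu/p$. They are independent of patient $0$ and of all later patients.

Let $F'$ be the event time law in the cell, and let $u<t_0$ satisfy $F'(u,\infty)>0$. Consider the result $\alpha(u)$ of a walk along positions $1,2,\dots$ from level $u$. For $u<t\le t_0$ with $F'[t,\infty)>0$, let $v(t)$ be the expected number of positions that it reaches at a level below $t$. Then
\[
\pr[\alpha(u)\in dt]=v(t)\,p\Pi(t)\,F'(dt),\qquad\pr[\alpha(u)\ge t]=v(t)\,p\Pi(t)\,F'[t,\infty).
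\]
The second identity holds because, almost surely, $\alpha(u)\ge t$ exactly when the walk meets a patient with $U\ge t$ while its level is below $t$, and this can happen only once. Thus $\alpha(u)$ has the hazard of $F'$ on $(u,t_0]$. This is the familiar link between records and cumulative hazards \citep{Shorrock72}. It follows that $\E f_t(\alpha(u))=Q(u)$, with $Q$ computed for $f_t$ in the cell.

Write $\E_0$ for expectation given patient $0$. We obtain
\[
\E_0\Delta^\infty(0,t]=\frac1p\int_{[0,U_0)}\{\delta_0f_t(U_0)+(1-\delta_0)Q(U_0)-Q(u)\}\,\nu(du)=\Lambda_i(0,t].
\]
By Cauchy--Schwarz, $\E\|\E_0H-\Lambda_i\|_\infty^2\le c\,\varepsilon_d^{1/2}$.

\medskip\noindent\textbf{Averaging over orders.}
Let the cell have $s\ge2d+1$ patients. Except with probability $2d/s$, the window around $i$ lies inside the cell. Its other $2d$ members are then a uniform ordered sample from the remaining $s-1$ patients. Let $\bar H$ be the average of $H$ over these samples. The fourth moment bound gives
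\[
\E\|\E^*\Delta_i-\bar H\|_\infty^2\le c(\varepsilon_d+d/s)^{1/2}+cd^4/s^2 .
\]
Given patient $0$, $\bar H$ is a U-statistic. By Hoeffding's representation, it is an average of means of $\lfloor(s-1)/(2d)\rfloor$ i.i.d.\ copies of $H$. Lemma~\ref{lem:del} with $p=1$ gives
\[
\E\|\bar H-\E_0H\|_\infty^2\le cd^2/\lfloor(s-1)/(2d)\rfloor .
\]
Combine the last three bounds, and let $s\to\infty$ and then $d\to\infty$. This proves \eqref{eq:local}.

\subsubsection*{Empirical Process Term: $B_{n,2}$}

Let a hat mean that a quantity is computed from $\hat\G$. Fix $t\le t_0$ and $u$. Then $\hat Q(u)$ is a ratio of two conditional expectations of bounded functions of $X$. By (A2), both converge in probability, and the limiting denominator is almost surely positive on $\{Y>u\}$.

Both $Q$ and $\hat Q$ lie in $[0,1]$ and vanish for $u\ge t_0$, and $\nu[0,t_0)<\infty$. Bounded convergence and Lemma~\ref{lem:IF} give
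\[
\|\hat\mu(f_t)-\mu(f_t)\|_2+\|\hat D(f_t)-D(f_t)\|_2=o_P(1).
\]
This is uniform in $t$, because $\{f_t\}$ is totally bounded for $\|\cdot\|_\Pi$ and the maps are uniformly Lipschitz by Lemma~\ref{lem:IF}.

If a process $\chi(t)$ is nonnegative and nondecreasing, then $\E\{\chi(t')-\chi(t)\}^2\le\E\chi(t')^2-\E\chi(t)^2$ for $t<t'$. So its $L^2$ bracketing numbers satisfy
\begin{equation}\label{eq:bracket}
N_{[\,]}(x)\le c\{1+\E\chi(\infty)^2/x^2\}.
\end{equation}
This applies to $\mu(f_t)$ and $\zeta^\pm(f_t)$, with or without hats.

The term $B_{n,2}$ is thus a sum of two centered empirical processes over bounded classes with polynomial bracketing numbers and vanishing $L^2$ radius. Lemma 19.36 of \citet{VDV98} bounds the expected supremum of such a process, based on $N$ observations and normalized by $\sqrt N$, by $cJ_{[\,]}(x)\{1+J_{[\,]}(x)/(x^2\sqrt N)\}$. Here $x$ exceeds the radius and $J_{[\,]}$ is the bracketing integral. Letting $n\to\infty$ and then $x\to0$ gives $\|B_{n,2}\|_\infty=o_P(\sqrt m)$.

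\subsubsection*{Effective Term}

We return to general $f$. The sum $\sum_{i\in I^\bullet}D_i(f_t)$ is $O_P(\sqrt m)$ uniformly in $t$, so we may replace $p$ by $p_a(w)$. Summing over blocks proves \eqref{eq:main}.

For (i), we condition on the design as in \citet{Bugni18}. Abbreviate $\phi_i=\phi_a^\G(f_t)(O_i)$. By \eqref{eq:zeta}, $\E[\phi_i\mid\Ds]=\theta_{a,W_i}(f_t)-\theta_a(f_t)$, which does not involve $A_i$. Hence
\[
\frac1{\sqrt n}\sum_i\phi_i=\frac1{\sqrt n}\sum_i(\phi_i-\E[\phi_i\mid\Ds])+\frac1{\sqrt n}\sum_i\{\theta_{a,W_i}(f_t)-\theta_a(f_t)\}.
\]
Given $\Ds$, the first term is a sum of independent empirical processes, one for each arm and stratum. Their classes are Donsker by \eqref{eq:bracket}, applied to the positive and negative parts of $f$. Their sample fractions converge by (Id3). The conditional limit is therefore a fixed Gaussian law.

The second term is $\Ds$-measurable and obeys the multinomial central limit theorem. The two limits are thus independent, and their covariances add up to the one in (i). The argument applies jointly to finitely many pairs $(a,f)$.

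\subsubsection*{Half-Sample Inference}

Add the signs $\varepsilon_i$ to $\Ds$. Given $\Ds$ and the data outside its fold, each half of a block is i.i.d., with size of order $n$ and the same limiting allocation. Hence \eqref{eq:main} holds on each half. Uniformly in $t$,
\[
\mathbb Z^*(t)=n^{-1/2}\sum_i\varepsilon_i\phi_i+o_P(1),
\]
and the remainder is also conditionally negligible by Markov's inequality.

Given the data, finite-dimensional convergence follows from Lindeberg's theorem, because the empirical second moments of the $\phi_i$ converge to the covariance in (i). For tightness, center $\phi_i$ within each arm and stratum. The centered parts are multiplier processes over Donsker classes, which converge conditionally \citep[Theorem 2.9.6]{VW96}. The rest is a combination of finitely many fixed functions of $t$. This proves (ii).

\subsubsection*{Efficiency}

If the cells subdivide partitions $\mathcal F_n$ increasing to $\sigma(X)$, then
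\[
\|b(X)-\E[b(X)\mid\hat\G_j]\|_2\le\|b(X)-\E[b(X)\mid\mathcal F_n]\|_2\to0 .
\]
So (A2) holds with $\G=\sigma(X)$.

Tilt the law of $X$ by $1+\epsilon s_X(X)$, and that of $Y(a)$ given $X$ by $1+\epsilon s_a(X,Y)$. Take these functions bounded, with $\E s_X=0$ and $\E[s_a\mid X]=0$. The observed score is $s=s_X+\E[s_A\mid O]$. The assignment mechanism cancels from likelihood ratios by (Id2), and $\E[s\mid A,W]$ does not involve $A$. The argument for (i) then gives local asymptotic normality with information $\E s^2$.

By \eqref{eq:zeta}, the derivative of $\theta_a(f)$ along this path is $\E[f(Y(a))(s_X+s_a)]=\E[\phi_a^\G(f)s]$. So $\phi_a^\G(f)$ is a gradient. It also lies in the closed span of the scores. This is clear for $\mu-\theta_a(f)$. For the other term, work in one stratum with $f=\mathbb I_{(0,t_0]}$ and $\Pi(t_0)>0$. The function
\[
s_a=\int_{[0,Y)}\{f(Y)-Q(u)\}\,\nu(du)
\]
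is bounded and centered given $X$, and $\E[s_a\mid X,U,\delta]=D$. General $f$ follow by density and Lemma~\ref{lem:IF}. Thus $\phi_a^\G(f)$ is the canonical gradient. By the convolution theorem \citep[Theorem 3.11.2]{VW96}, its covariance is the lower bound for regular estimators. \qed

\subsection{Proofs of Proposition \ref{prop:compare} and Corollary \ref{cor}}

Let $\tilde Q$ be the regression for a smaller $\sigma$-field, or the one computed from $\tilde h$. In both cases it is $\G$-measurable. Identity \eqref{eq:zeta} is algebraic, so it holds for $\tilde Q$ too. Hence
\[
\tilde\phi-\phi_a^\G(f)=\Big(1-\frac{\I{A=a}}{p_a(W)}\Big)(\tilde\mu-\mu)+\frac{\I{A=a}}{p_a(W)}\,\Cs\big((\tilde Q-Q)\mathbb I_{[0,Y)}\big).
\]
Both terms are orthogonal to every $\phi_{a'}^\G(f')$. The first is a function of $(A,\G)$ that is centered given $\G$, while $\E[\phi_{a'}^\G(f')\mid A,\G]$ is $\G$-measurable. The second is centered given $(A,X,Y)$. By Lemma~\ref{lem:IF}, its remaining inner product in each stratum is a multiple of
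\[
\int\E\big[\{\tilde Q(u)-Q(u)\}\{Q'(u)-f'(Y)\}\I{Y>u}\big]\,\nu_0(du)=0,
\]
where $Q'$ is the regression for $f'$. Pythagoras' theorem proves (a). Stratum-standardized KM is the case $\G=\sigma(W)$.

For (b), summation by parts on the time grid gives
\[
\tilde D=\sum_{s\le t}\frac{\I{U\ge s}}{\Pi(s)}\frac{\tilde S(t\mid X)}{\tilde S(s\mid X)}\big\{\I{U=s,\delta=1}-\tilde h(s\mid X)\big\}.
\]
Up to sign, this is the correction term of \citet{Kim26}. The two terms of $\tilde\phi-\phi_a^\G(f)$ are also orthogonal to each other. Their second moments are $(1-p_a)\E(\tilde\mu-\mu)^2/p_a$ and the last term of \eqref{eq:gain}. Finally, $\E[\tilde D\mid W]=\E[\mu-\tilde\mu\mid W]$, so the law of total variance gives \eqref{eq:gain}.

Part (a) of the corollary is Theorem~\ref{thm:main} with $f=\mathbb I_{(0,\tau]}$, followed by the delta method. Part (c) is immediate. For (b), the function $f(y)=(\tau-y)_+$ has $\|f\|_a<\infty$ because $\beta<3$. RMST at $t$ equals $t-\theta_a((t-\cdot)_+)$. The ratio $(t-y)_+/(\tau-y)$ is continuous and nonincreasing on $[0,\tau)$, with values in $[0,1]$. So $(t-\cdot)_+$ is a mixture of the $f_s$ with total weight at most one. The RMST process is therefore a bounded linear image of the process in Theorem~\ref{thm:main}. \qed

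\subsection{Proof of Theorem \ref{thm:sharp}}

\subsubsection*{Upper Bound}
Fix $\epsilon\in(0,1)$. For large $n$, choose $\lambda>0$ so that $b=\operatorname{sign}(f)\min(1,\lambda|f|/\Pi)$ has $\int b^2\Pi\,dF=\epsilon/n$. Let $E=\{\lambda|f|>\Pi\}$ and $f'=f\mathbb I_{E^c}$.

As $|b|=1$ on $E$, we have $\int_E\Pi\,dF\le\epsilon/n$ and $\int_E|f|\,dF\le\omega_n$. Under any law in $\mathcal P$, with probability at least $1-2\epsilon$ no observed event of arm $a$ falls in $E$, and then $\hat\theta_a(f)=\hat\theta_a(f')$. Also $|\theta_a(f)-\theta_a(f')|\le2\omega_n$.

Next, $\|f'\|_\Pi^2\le\epsilon/(n\lambda^2)$. Since $|b|\Pi\le\lambda|f|$, we have $\epsilon/(n\lambda)\le\int fb\,dF\le\omega_n$. Hence $\|f'\|_\Pi/\sqrt n\le\omega_n/\sqrt\epsilon$. Theorem~\ref{thm:finite}, applied to $f'$, proves the upper bound.

\subsubsection*{Lower Bound}
Choose an admissible $b$ with $\int fb\,dF\ge\omega_n/2$ and $b=0$ on $\{\Pi=0\}$. Let $\eta=s_0/4$. Let $F'$ have $F$-density $1+\eta b$ on $\{\Pi>0\}$ and $1-\eta s_0^{-1}\int b\,dF$ elsewhere. This density lies in $[3/4,5/4]$, and the means of $f$ under $F$ and $F'$ differ by at least $s_0\omega_n/8$.

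Almost surely $F(C,\infty)\ge s_0$. The chi-square divergence between the two laws of $(U,\delta)$ is therefore at most
\[
\eta^2\int b^2\Pi\,dF+\frac{\eta^2}{s_0}\E\Big(\int_{(0,C]}b\,dF\Big)^2\le\frac{2\eta^2}{s_0}\int b^2\Pi\,dF\le\frac1{8n}.
\]
Take $X$ independent of the outcomes, and take the variables of the other arm to be constant. By Pinsker's inequality, the two laws of the whole trial are within total variation distance $1/4$.

We approximate these laws by mixtures over $\mathcal P_0$. Split $[0,1]$ into $L$ equal intervals. On the $l$th, put $y(x)=F^{-1}((Lx+V_l)\bmod1)$, where the $V_l$ are independent and uniform. For every value of the $V_l$, the variable $Y(a)=y(X)$ has law $F$. When the $X_i$ fall in distinct intervals, averaging over the $V_l$ makes the $Y_i(a)$ i.i.d.\ given the covariates. The mixture is thus within $n^2/L$ of the independent model. The same holds for $F'$.

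For large $L$, the two mixtures are within distance $1/3$. Any test between them then errs with probability at least $1/3$ under one of them. Applying this to the test that picks the mean nearer to $\check\theta$ proves the lower bound.

\subsubsection*{Limit of the Rate}
Cauchy--Schwarz gives $\sqrt n\,\omega_n\le\|f\|_\Pi$. Conversely, let $f'=f\,\I{|f|\le M\Pi}$, with $M$ large enough that $\|f'\|_\Pi>0$. For large $n$, the function $b=f'/(\sqrt n\,\|f'\|_\Pi\,\Pi)$ is admissible, so $\sqrt n\,\omega_n\ge\|f'\|_\Pi$. Letting $M\to\infty$ completes the proof. \qed

\end{document}
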